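# Approximating Multiobjective Optimization Problems via Scalarizations: A Direct Proof of the Transformation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the transformation theorem of Helfrich, Herzel, Ruzika, and Thielen. It states that an approximation quality achievable by a scalarization for one choice of minimization and maximization objectives is achievable for every other choice. The original proof transforms decompositions, instances, and scalarizing functions, and tracks optimality and approximation through these transformations. We observe that the approximation ratio relative to a fixed point is itself a scalarizing function. The theorem then follows from a single inequality, with approximation quality one and without using its hypothesis.

The same ratio, together with one lemma on lower bounds, gives short proofs of the accompanying theorems on general and norm-based scalarizations. We also show that the level-set bound of Helfrich et al. need not be tight for weighted scalarizations, which answers one of their questions.

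**Keywords:** Multiobjective Optimization, Approximation, Scalarizations, Tchebycheff Scalarization

## 1 Introduction

When several objectives compete, a complete list of the optimal trade-offs is often too large to be useful. One then settles for an *approximation set*, which matches every feasible solution in all objectives up to a common factor. A natural source of such sets is a *scalarization*, that is, a family of functions each of which merges the objectives into a single one.

How well this works appears to depend on the directions of optimization. Weighted sums achieve the factor $p$ when $p\ge2$ objectives are minimized, but no constant factor when they are maximized. The main theorem of Helfrich et al. (2024) shows that the asymmetry disappears once the scalarization may be adapted to the directions. This leads to a question: must the adapted scalarization be derived from a given one, or can it simply be written down? We show that it can be written down, and that it can be verified directly from the definitions.

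### 1.1 Related Work

The general study of approximation sets was shaped by Papadimitriou and Yannakakis (2000). Glaßer et al. (2010) and Bazgan et al. (2022) prove guarantees for scalarizations of minimization problems, as well as negative results for maximization.

Helfrich et al. (2024), cited below as HHRT with the numbering of the arXiv version, treat arbitrary mixtures of the two directions. Their transformation theorem (Theorem 3.6) rests on replacing selected objectives by their reciprocals. They define transformed decompositions, instances, and scalarizing functions, and then transfer monotonicity (Lemma 3.3), optimality (Lemma 3.4), and approximation (Corollary 3.5). We are not aware of another published proof.

The ingredients of our proof are classical. For minimization, the function we use is a weighted Tchebycheff, or max-ordering, function. Such functions are known to reach all nondominated images (Bowman 1976; Ehrgott 2005). It is also the multiplicative $\varepsilon$-indicator of Zitzler et al. (2003), applied to two single points. Choosing weights reciprocal to a target point is a standard device; see, for example, Büsing et al. (2012, Lemma 3.8) and Bachtler (2026, Lemma 4.4).

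The closest precedent is Example 3.10 of HHRT, which obtains our scalarization for pure maximization as an *application* of their transformation. Their method would produce it for mixed problems as well. We therefore claim no novelty for the scalarization. Our point is that the deduction can be reversed: checking this one family directly proves the theorem.

### 1.2 Our Contribution

Section 3 proves the transformation theorem in its full generality. The proof uses no lemma, no cited result, and no second instance. Its scalarization does not depend on the given one. For readers who want the specific correspondence constructed by HHRT, we verify it separately afterwards.

Sections 4 and 5 reprove the remaining theorems of HHRT and are not needed for the main proof. The upper bounds condense their arguments. The lower bounds for norms come from one lemma, which removes the need for their appendix and reduces the case of mixed directions to homogeneity. Example 5.2 answers their question on tightness for weighted scalarizations.

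## 2 Preliminaries

We work in the model of HHRT. Let $\mathbb R^p_>$ be the set of vectors in $\mathbb R^p$ with positive entries. We write $\mathbf 1$ for the all-ones vector and $e^i$ for the $i$-th unit vector.

**Definition 2.1.** An *objective decomposition* $\Pi=(\mathrm{MIN},\mathrm{MAX})$ splits $\{1,\dots,p\}$ into two disjoint, possibly empty sets. Its *signs* are $d_i=1$ for $i\in\mathrm{MIN}$ and $d_i=-1$ for $i\in\mathrm{MAX}$. For $y,z\in\mathbb R^p_>$, we write $y<_\Pi z$ if $y_i^{d_i}<z_i^{d_i}$ for all $i$.

**Definition 2.2.** An *instance of type* $\Pi$ consists of a nonempty set $X$ and a map $f\colon X\to\mathbb R^p_>$ with compact image. For $\alpha\ge1$, a solution $x\in X$ *$\alpha$-approximates* $x'\in X$ if

$$\left(\frac{f_i(x)}{f_i(x')}\right)^{d_i}\le\alpha\qquad\text{for all } i. \tag{1}$$

A set $P\subseteq X$ is an *$\alpha$-approximation set* if each $x'\in X$ is $\alpha$-approximated by some $x\in P$.

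Condition (1) is the usual one: $f_i(x)\le\alpha f_i(x')$ for $i\in\mathrm{MIN}$, and $f_i(x)\ge f_i(x')/\alpha$ for $i\in\mathrm{MAX}$.

**Definition 2.3.** A *scalarizing function* for $\Pi$ is a continuous map $s\colon\mathbb R^p_>\to\mathbb R$ such that $y<_\Pi z$ implies $s(y)<s(z)$. A *scalarization* $S$ is a nonempty set of scalarizing functions. In a given instance, a solution is *optimal for* $s$ if it minimizes $s\circ f$, and *$S$-supported* if it is optimal for some $s\in S$. An *optimal solution set* for $S$ is a subset of $X$ that contains an optimal solution for each $s\in S$.

Two abbreviations will keep the statements short.

**Definition 2.4.** Let $S$ be a scalarization for $\Pi$ and let $\alpha\ge1$.

- $S$ *guarantees* $\alpha$ if, in every instance of type $\Pi$, every optimal solution set for $S$ is an $\alpha$-approximation set.
- $S$ *misses* $\alpha$ if, in some instance of type $\Pi$, even the set of all $S$-supported solutions is not an $\alpha$-approximation set.

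By compactness, the $S$-supported solutions form an optimal solution set. Hence no factor is both guaranteed and missed.

## 3 Constructing Scalarizations Directly

To approximate a solution, we minimize the largest of the ratios in (1).

**Theorem 3.1** (Transformation Theorem; HHRT, Theorem 3.6). *Let $\alpha\ge1$. If a scalarization for some objective decomposition guarantees $\alpha$, then every objective decomposition $\Pi$ has a scalarization that guarantees $\alpha$.*

*Proof.* Let $d_1,\dots,d_p$ be the signs of $\Pi$. For $z\in\mathbb R^p_>$, put

$$r_z(y):=\max_{i=1,\dots,p}\left(\frac{y_i}{z_i}\right)^{d_i}.$$

This function is continuous. If $y<_\Pi y'$, then each of the $p$ terms is strictly smaller at $y$ than at $y'$, and so is their maximum. Thus $R:=\{r_z\mid z\in\mathbb R^p_>\}$ is a scalarization for $\Pi$.

Let $P$ be an optimal solution set for $R$ in an instance $(X,f)$. Given $x'\in X$, set $z:=f(x')$ and take $x\in P$ optimal for $r_z$. Then

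$$r_z(f(x))\le r_z(f(x'))=1\le\alpha,$$

which is (1). $\square$

This completes the proof of the main theorem. It shows more than was claimed, since $R$ guarantees the factor $1$ unconditionally.

The construction of HHRT also matches each *given* scalarization with one of exactly the same quality, however poor that quality is. This is not part of the statement of their theorem, but it is of independent use. In the notation of Section 2, their argument reduces to one identity.

**Proposition 3.2** (HHRT, Section 3). *Let $\Pi$ and $\Pi'$ have signs $d_i$ and $d'_i$, and define $\sigma(y)_i:=y_i^{d_id'_i}$. If $S$ is a scalarization for $\Pi$, then $\{s\circ\sigma\mid s\in S\}$ is a scalarization for $\Pi'$. The two guarantee the same factors and miss the same factors.*

*Proof.* The map $\sigma$ is a continuous involution of $\mathbb R^p_>$ with

$$\sigma(y)_i^{\,d_i}=y_i^{\,d'_i}.$$

Both the order and condition (1) depend only on these powers. So $s\circ\sigma$ is a scalarizing function for $\Pi'$, and an instance $(X,f)$ of type $\Pi'$ has the same $\alpha$-approximation sets as the instance $(X,\sigma\circ f)$ of type $\Pi$. In both instances, the optimal solutions are the minimizers of $s\circ\sigma\circ f$. Every instance of type $\Pi$ arises in this way because $\sigma$ is an involution. $\square$

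## 4 Bounds for General Scalarizations

Fix a decomposition $\Pi$. We now use $r_z$ to assess other scalarizations. For $t>0$, let $t*y$ be the vector with entries $t^{d_i}y_i$. For every scalarizing function $s$, the definitions give

$$r_z(t*y)=t\,r_z(y),\qquad\text{and}\qquad t\mapsto s(t*y)\ \text{ is continuous and strictly increasing.} \tag{2}$$

We regard a nonempty compact subset of $\mathbb R^p_>$ as an instance by taking $f$ to be the identity. The first result explains why $R$ has to be infinite.

**Theorem 4.1** (HHRT, Theorem 4.1). *If $p\ge2$, a finite scalarization $S$ misses every $\alpha\ge1$.*

*Proof.* Let $M:=3\alpha$. For $\ell=0,\dots,|S|$ in turn, put

$$y^\ell:=t_\ell*(M^{\ell d_1},M^{-\ell d_2},1,\dots,1),$$

where $t_\ell\in[1,2]$ is chosen such that $s(y^\ell)\ne s(y^m)$ for all $s\in S$ and $m<\ell$. By (2), this excludes only finitely many values of $t_\ell$.

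Each $s$ has a unique minimizer among these $|S|+1$ points, so some $y^m$ is not $S$-supported. For $\ell\ne m$, one of the first two objectives gives $r_{y^m}(y^\ell)\ge M/2>\alpha$. $\square$

The condition $p\ge2$, here and in Theorem 5.4, is implicit in HHRT. For $p=1$, every scalarization guarantees $1$.

The upper bound of HHRT is expressed through the largest ratio on a level set,

$$b(s,z):=\sup\{r_z(y)\mid y\in\mathbb R^p_>,\ s(y)=s(z)\}\in[1,\infty].$$

**Theorem 4.2** (HHRT, Theorem 4.4). *Suppose that $\alpha:=\sup_{z\in\mathbb R^p_>}\inf_{s\in S}b(s,z)$ is finite. Then $S$ guarantees $\alpha+\varepsilon$ for every $\varepsilon>0$. If the infimum is attained for every $z$, then $S$ guarantees $\alpha$.*

*Proof.* Given an image $z=f(x')$, choose $s\in S$ with $b(s,z)\le\alpha+\varepsilon$. If the infimum is attained, we may take $\varepsilon=0$. Let $y$ be the image of any optimal solution for $s$, so that $s(y)\le s(z)$. Since $z<_\Pi t*y$ for large $t$, the intermediate value theorem yields $t\ge1$ with $s(t*y)=s(z)$. Hence $r_z(y)\le r_z(t*y)\le b(s,z)\le\alpha+\varepsilon$. $\square$

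All lower bounds for norms will follow from the next lemma. It asks only for weak inequalities, so ties need no attention in the applications.

**Lemma 4.3.** *Let $\alpha\ge1$ and $z\in\mathbb R^p_>$. Let $K\subseteq\mathbb R^p_>$ be compact with $r_z(y)>\alpha$ for all $y\in K$. If for each $s\in S$ there is $y\in K$ with $s(y)\le s(z)$, then $S$ misses $\alpha$.*

*Proof.* Choose $t\in(0,1)$ with $t\min_{y\in K}r_z(y)>\alpha$, and consider the instance $\{z\}\cup\{t*y\mid y\in K\}$. By (2), each $s\in S$ satisfies $s(t*y)<s(y)\le s(z)$ for some $y\in K$, so $z$ is not $S$-supported. Every other point satisfies $r_z(t*y)=t\,r_z(y)>\alpha$ and therefore does not $\alpha$-approximate $z$. $\square$

## 5 Weighted Scalarizations

Write $wy$ for the component-wise product of two vectors. A scalarizing function $s$ induces the *weighted scalarization*

$$W(s):=\{s_w\mid w\in\mathbb R^p_>\},\qquad s_w(y):=s(wy).$$

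We first specialize Theorem 4.2 to these families and then turn to norms.

### 5.1 The Level-Set Bound

Put $\beta(s):=\inf_{v\in\mathbb R^p_>}b(s,v)$.

**Theorem 5.1** (HHRT, Lemma 5.2 and Theorem 5.3). *For every $z\in\mathbb R^p_>$, we have $\inf_w b(s_w,z)=\beta(s)$. If $\beta(s)$ is finite, then $W(s)$ guarantees $\beta(s)+\varepsilon$ for every $\varepsilon>0$. If, in addition, the infimum defining $\beta(s)$ is attained, then $W(s)$ guarantees $\beta(s)$.*

*Proof.* From $r_{wz}(wy)=r_z(y)$, we get $b(s_w,z)=b(s,wz)$. As $w$ ranges over $\mathbb R^p_>$, so does $wz$. Now apply Theorem 4.2. $\square$

In their concluding section, HHRT ask whether this bound is tight for general weighted scalarizations. It is not. Like their Example 4.6, the following example imitates $r_z$ on compact sets, but it needs no parameter besides the weights.

**Example 5.2.** Let $p\ge2$, let all objectives be minimized, and consider the scalarizing function

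$$s(y):=\min\Bigl\{\max_i y_i,\ \bigl(\min_i y_i\bigr)^2\Bigr\}.$$

For each $c>0$, the level set $\{s=c\}$ contains $(\sqrt c,T,\dots,T)$ for all $T\ge\max\{c,\sqrt c\}$. Hence $\beta(s)=\infty$.

Now take any instance and any image $z=f(x')$, and set $w_i:=\lambda/z_i$ with $\lambda>0$. Then

$$s_w(y)=\min\Bigl\{\lambda\, r_z(y),\ \lambda^2\min_i(y_i/z_i)^2\Bigr\}.$$

For large $\lambda$, this equals $\lambda r_z(y)$ on the whole compact set $f(X)$. Every optimal solution $x$ for $s_w$ then satisfies $r_z(f(x))\le r_z(z)=1$. Thus $W(s)$ guarantees $1$, although $\beta(s)=\infty$.

### 5.2 Tightness for Norm-based Scalarizations

Call a norm $N$ *monotone* if $N(y)<N(y')$ whenever $0<y_i<y'_i$ for all $i$. By continuity, $N(y)\le N(y')$ then holds whenever $0\le y_i\le y'_i$ for all $i$.

Rescaling the coordinates by positive factors does not change $W(s)$. By Theorem 5.1, it does not change $\beta(s)$ either. In the proofs below, we may therefore normalize so that $N(e^i)=1$ for all $i$. With $\nu:=N(\mathbf 1)$, monotonicity then gives, for all nonnegative $y$,

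$$\max_i y_i\le N(y)\qquad\text{and}\qquad \nu\min_i y_i\le N(y)\le\nu\max_i y_i. \tag{3}$$

For pure minimization and pure maximization, we follow HHRT in comparing a central point with points near the coordinate axes.

**Theorem 5.3** (HHRT, Theorem 5.5). *Let all objectives be minimized, let $N$ be a monotone norm on $\mathbb R^p$, and let $\nu:=N\bigl(1/N(e^1),\dots,1/N(e^p)\bigr)$. Then $\beta(N)=\nu$. Moreover, $W(N)$ guarantees $\nu$ and misses every $\alpha$ with $1\le\alpha<\nu$.*

*Proof.* Normalize $N$, so that $\nu=N(\mathbf 1)$. Given $1\le\alpha<\nu$, choose $\theta\in(\alpha/\nu,1)$ and let $K$ consist of the points

$$y^i:=\theta\nu e^i+(1-\theta)\mathbf 1,\qquad i=1,\dots,p.$$

Then $r_{\mathbf 1}(y^i)>\alpha$. If $w_i$ is a smallest entry of $w$, the triangle inequality and (3) give

$$N(wy^i)\le\theta\nu w_i+(1-\theta)N(w)\le N(w).$$

By Lemma 4.3 with $z=\mathbf 1$, the scalarization $W(N)$ misses $\alpha$.

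Theorem 5.1 now forces $\beta(N)\ge\nu$, while the first inequality in (3) gives $b(N,\mathbf 1)\le\nu$. So $\beta(N)=\nu$, the infimum is attained, and $W(N)$ guarantees $\nu$. $\square$

**Theorem 5.4** (HHRT, Theorem 5.8). *Let $p\ge2$ and $\mathrm{MAX}\ne\emptyset$. For monotone norms $N_1$ and $N_2$, consider the scalarizing function*

$$s(y):=N_1\bigl((y_i)_{i\in\mathrm{MIN}}\bigr)-N_2\bigl((y_i)_{i\in\mathrm{MAX}}\bigr),$$

*where the first term is zero if $\mathrm{MIN}=\emptyset$. Then $W(s)$ misses every $\alpha\ge1$, and $\beta(s)=\infty$.*

*Proof.* Fix $A>\alpha$. In both cases below, we apply Lemma 4.3 with $z=\mathbf 1$.

If $\mathrm{MIN}\neq\emptyset$, take $K:=\{A\mathbf 1,A^{-1}\mathbf 1\}$. Since both directions occur, $r_{\mathbf 1}$ equals $A$ at both points. With $c:=s_w(\mathbf 1)$, the values of $s_w$ on $K$ are $Ac$ and $c/A$. Whatever the sign of $c$, one of them is at most $c$.

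If $\mathrm{MIN}=\emptyset$, normalize $N:=N_2$ and let $K$ consist of the points $y^i:=\nu e^i+A^{-1}\mathbf 1$ for $i=1,\dots,p$. Since $p\ge2$, we have $r_{\mathbf 1}(y^i)=A$. If $w_i$ is a largest entry of $w$, then (3) gives $N(wy^i)\ge\nu w_i\ge N(w)$, that is, $s_w(y^i)\le s_w(\mathbf 1)$.

So every $\alpha\ge1$ is missed, and Theorem 5.1 implies $\beta(s)=\infty$. $\square$

The first case uses only that $s(\lambda y)=\lambda s(y)$ for $\lambda>0$. Thus, if both directions occur, every scalarization consisting of functions with this property misses every factor, whether or not it is weighted or based on norms.

## 6 Discussion and Conclusion

The transformation theorem holds because the approximation ratio is an admissible scalarizing function for every objective decomposition. Comparing a minimizer of this ratio with the solution to be approximated is the entire proof. The change of variables remains useful for transporting a particular scalarization, such as the weighted sum, but the theorem does not depend on it.

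Like the original proof, ours is structural and does not show that the scalarized problems can be solved efficiently. The question of HHRT about tractable scalarizations for maximization objectives is therefore unaffected. Concerning tightness, Example 5.2 shows that being weighted is not enough: the level-set bound takes the whole orthant into account, whereas each instance occupies only a compact part of it.
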